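# Preferred ordering of scalar measurements for the exact Daum–Huang flow

Claude

*Autonomous unpublished manuscript*

## Abstract

Particle flow filters carry out the Bayesian update by moving the particles, and for a scalar measurement the exact Daum–Huang flow has an elementary solution. If a vector measurement is processed one component at a time, the particles generally miss the positions given by the vector flow, by an amount that depends on the order. This paper determines how well the order can be chosen, for linear measurements with independent Gaussian noises. Let $\delta$ be the largest signal-to-noise ratio of one component and $s$ that of the whole vector. For a particle at unit prior Mahalanobis distance from the mean, the minimax mean squared discrepancy in the posterior metric, over all dimensions, is of order $\min\{1,\delta\log(1+s^3)\}$. It is asymptotic to $\frac14\delta\log s$ when $s\to\infty$ and $\delta\log s\to0$. A uniformly random order attains both the rate and the constant. It is also shown, nonconstructively, that a single order keeps the squared discrepancy of all such particles below $C\delta\log^3(1+s)$, where $C$ is absolute.

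**Keywords:** Particle flow, Sequential measurement processing, Square root filter, Random ordering, Kadison–Singer problem

## 1. Introduction

A Bayesian estimator that works with samples has to turn a prior ensemble into a posterior one. The log-homotopy filters of Daum and Huang do this by transporting the particles along a differential equation [2]. In the exact Daum–Huang (EDH) flow the equation is linear [3], so numerical integration can be avoided [1, 4].

Törő and Bécsi solved the EDH equation in elementary functions for a scalar measurement [1]. They suggested treating a vector measurement as a sequence of scalars, and recalled that radar measurements have a preferred order in the extended Kalman filter [5]. That preference comes from linearization and disappears for a linear model. For the particle flow, the order matters even then: all orders give the same Kalman mean and covariance, but they generally give different particles. The difference is relevant because the ensemble of a flow filter need not be Gaussian, and its covariance need not match the one supplied by the parallel Kalman filter.

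The scalar solution is the square root update of Potter [6], which is also used in serial ensemble filters [7]. Square root updates are known to differ by orthogonal factors [8], and the choice of factor affects performance [9]. Order dependence caused by covariance localization is studied in [10, 11]. Abdelgalil and Georgiou describe the rotation left by a cycle of Gaussian transport maps as a holonomy [12]. These works do not ask how small a good order can make the rotation.

The closest result on ordering appears to be that of Oswald and Zhou [13]. They bound the triangular part of a reordered matrix independently of its size, both in mean square and, following a suggestion of Kashin, through the paving theorem [14]. Products of permuted or independent matrices are treated in [15, 16, 17], and the distinction between one input vector and all input vectors is emphasized in [17]. The flow problem has two further difficulties. Each factor depends on all earlier measurements through the covariance, and the posterior metric magnifies errors by up to $\sqrt{1+s}$.

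This paper asks whether the exact flow has a preferred ordering, meaning one under which the scalar solutions reproduce the vector flow particle by particle. In the worst case over linear models, no ordering rule improves on random shuffling by more than a constant factor. The error of shuffling is independent of the dimensions and grows only logarithmically with $s$.

Section 2 sets up the problem and states the results. Section 3 collects the algebraic properties of the update. Random orders and the lower bound are treated in Section 4, and fixed orders in Section 5. Section 6 gives consequences for filtering, and Section 7 concludes.

## 2. The sequential flow equations

Let the prior have mean $\bar{\mathbf x}\in\mathbb R^n$ and positive definite covariance $\mathbf P$. The measurement is $\mathbf z=\mathbf H\mathbf x+\mathbf v$, with Gaussian noise of covariance $\mathbf R=\operatorname{diag}(r_1,\dots,r_m)$, $r_i>0$. The EDH flow on $\lambda\in[0,1]$ is

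$$
\begin{aligned}
\mathbf x'&=\mathbf A\mathbf x+\mathbf b,\qquad
\mathbf A=-\tfrac12\mathbf P\mathbf H^\top(\lambda\mathbf H\mathbf P\mathbf H^\top+\mathbf R)^{-1}\mathbf H,\\
\mathbf b&=(I+2\lambda\mathbf A)\big((I+\lambda\mathbf A)\mathbf P\mathbf H^\top\mathbf R^{-1}\mathbf z+\mathbf A\bar{\mathbf x}\big).
\end{aligned}\tag{1}
$$

With $\boldsymbol\Sigma=(\mathbf P^{-1}+\lambda\mathbf H^\top\mathbf R^{-1}\mathbf H)^{-1}$ we have $\mathbf A=-\frac12\boldsymbol\Sigma\mathbf H^\top\mathbf R^{-1}\mathbf H$ and $I+2\lambda\mathbf A=\boldsymbol\Sigma\mathbf P^{-1}$. Hence $(I+2\lambda\mathbf A)'=2\mathbf A(I+2\lambda\mathbf A)$, and the Kalman mean $(I+2\lambda\mathbf A)(\bar{\mathbf x}+\lambda\mathbf P\mathbf H^\top\mathbf R^{-1}\mathbf z)$ solves (1). Deviations from this mean obey the homogeneous equation.

In sequential processing, each scalar flow starts from the Kalman mean and covariance left by the preceding one. The final mean is the same as for the vector flow, so only the deviations need to be compared.

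### 2.1. The ordering problem

A particle is described by its whitened deviation $x=\mathbf P^{-1/2}(\mathbf x-\bar{\mathbf x})$. For the rows $\mathbf H_i$ of $\mathbf H$, define

$$
a_i=\frac{\mathbf P^{1/2}\mathbf H_i^\top}{\sqrt{r_i}},\qquad G=\sum_i a_ia_i^\top,\qquad \delta=\max_i|a_i|^2,\qquad s=\|G\|.
$$

The family $(a_i)$ is called a *model*. Matrix norms are spectral norms, so $\delta\le s$. The letters $c,C$ denote positive absolute constants, which may change between occurrences.

With $\Lambda(\lambda)=I+\lambda G$, the homogeneous equation becomes $\eta'=-\frac12\Lambda^{-1}G\eta$. The vector flow therefore moves $x$ along

$$
\eta(\lambda)=\Lambda(\lambda)^{-1/2}x.\tag{2}
$$

If the current inverse covariance is $\Gamma$, the scalar solution of [1] for a measurement $a$ has transition matrix

$$
S=I-\frac{\Gamma^{-1}aa^\top}{L(1+L)},\qquad L=\sqrt{1+a^\top\Gamma^{-1}a},\tag{3}
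$$

after which $\Gamma$ becomes $\Gamma+aa^\top$. Let $\Phi$ be the product of all $m$ steps in a given order, starting from $\Gamma=I$, and put

$$
U=(I+G)^{1/2}\Phi .
$$

Then $|Ux-x|$ is the posterior Mahalanobis distance between the results of the sequential and vector updates.

**Theorem 1.** *Let $\delta\le1$ and let the order be uniformly random. Let $x$ be a fixed unit vector in the span of the eigenvectors of $G$ with eigenvalues at most $\mu$, where $0\le\mu\le s$. With $\ell=\log(1+\mu)$ and $\omega=\min\{1,\sqrt s\}$,*

$$
\big(\mathbb E|Ux-x|^2\big)^{1/2}\le\tfrac12\sqrt{\delta\min\{\ell,s^3\}}+46\,\omega\delta\,(\ell+\sqrt\ell).\tag{4}
$$

The choice $\mu=s$ admits every unit vector. To compare shuffling with other rules, define

$$
\mathcal R(\delta,s)=\sup_{\text{models}}\ \inf_{\text{laws of the order}}\ \max_{|x|=1}\mathbb E|Ux-x|^2 .
$$

The supremum runs over all $n$, all $m$, and all models whose two parameters are at most $\delta$ and $s$. The law of the order may depend on the model and may be deterministic.

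**Theorem 2.** *For $0<\delta\le s$,*

$$
c\min\{1,\delta\log(1+s^3)\}\le\mathcal R(\delta,s)\le C\min\{1,\delta\log(1+s^3)\}.\tag{5}
$$

*If $s\to\infty$ and $\delta\log s\to0$, then $\mathcal R(\delta,s)=(\frac14+o(1))\,\delta\log s$. The uniformly random order attains both upper bounds.*

**Theorem 3.** *Every model has an order for which $\|U-I\|^2\le C\delta\log^3(1+s)$.*

## 3. General properties of the sequential update

Put $\kappa=1/(1+L)$ in (3). Since $a^\top\Gamma^{-1}a=L^2-1$, multiplication gives

$$
S^{-1}=I+\kappa\Gamma^{-1}aa^\top,\qquad(\Gamma+aa^\top)S=\Gamma+\kappa aa^\top .\tag{6}
$$

It follows that $S^\top(\Gamma+aa^\top)S=\Gamma$. After any number of steps, the accumulated transition matrix and the current $\Gamma$ therefore satisfy

$$
\Phi^{-1}=\Phi^\top\Gamma,\qquad\Phi\Phi^\top=\Gamma^{-1}.\tag{7}
$$

In particular, $U$ is orthogonal and $\|U-I\|\le2$. Because $\Gamma\succeq I$, we also have

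$$
0\le\frac12-\kappa=\frac{L^2-1}{2(1+L)^2}\le\frac\delta8 .\tag{8}
$$

Number the measurements in processing order. Let $L_j$ be the value of $L$ in step $j$, and let $\Gamma_j,\xi_j$ be the inverse covariance and the deviation after that step, with $\xi_0=x$. Set $w_j=a_j^\top\xi_{j-1}/(1+L_j)$. By (6), $\Gamma_j\xi_j=\Gamma_{j-1}\xi_{j-1}+w_ja_j$, so

$$
(I+G)^{1/2}Ux=x+\sum_jw_ja_j .\tag{9}
$$

Define the lower triangular matrix $\mathbf L$ by $\mathbf L_{jj}=L_j$ and $\mathbf L_{kj}=a_k^\top\Gamma_{j-1}^{-1}a_j/L_j$ for $k>j$. Let $\tilde H$ have rows $a_j^\top$. Telescoping the identity

$$
\Gamma_{j-1}^{-1}-\Gamma_j^{-1}=\Gamma_{j-1}^{-1}a_ja_j^\top\Gamma_{j-1}^{-1}/L_j^2
$$

shows that $\mathbf L$ is the Cholesky factor of $I+\tilde H\tilde H^\top$. Telescoping $\xi_j-\xi_{j-1}=-\Gamma_{j-1}^{-1}a_jw_j/L_j$ gives $(I+\mathbf L)w=\tilde Hx$. Thus

$$
(I+G)^{1/2}U=I+\tilde H^\top(I+\mathbf L)^{-1}\tilde H,\tag{10}
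$$

which is a form of Andrews' square root formula [18].

## 4. Solution for the random order case

In Sections 4.1–4.3 the assumptions of Theorem 1 are in force. Process measurement $i$ at time $t_i$, where the $t_i$ are independent and uniform on $[0,1]$. Write

$$
N_i=1_{\{t_i\le t\}},\quad\chi_i=N_i-t,\quad\rho_i=\frac{1-N_i}{1-t},\quad\sigma=t(1-t),\quad h=\frac{\mu}{1+t\mu}.
$$

At a fixed time the $\chi_i$ are independent, with mean zero and variance $\sigma$. Also

$$
\rho_i=1-\frac{\chi_i}{1-t}=\frac{N_i}t-\frac{\chi_i}\sigma .\tag{11}
$$

The processes $M_i=N_i-\int_0^t\rho_i$ are orthogonal martingales with predictable variations $\int_0^t\rho_i$. At time $t$ the transition matrix is $\Phi(t)$ and the inverse covariance is

$$
\Gamma(t)=\Lambda(t)+\Delta(t),\qquad\Delta=\sum_i\chi_ia_ia_i^\top .
$$

For an indexed family $f=(f_i)$ of scalars or vectors, write $\|f\|_2^2=\sum_i|f_i|^2$. Put $g_i=a_i^\top\eta$ and $u_i=\Lambda^{-1/2}a_i$. Diagonalizing $G$ gives

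$$
\|g\|_2\le\sqrt h,\qquad\|g'\|_2\le\tfrac12h^{3/2}=-(\sqrt h)',\qquad\|G^{1/2}\Lambda^{-1/2}\|\le\frac\omega{\sqrt t}.\tag{12}
$$

We will also use $|u_i|\le\sqrt\delta\le\omega\le1$ and $\int_0^1h=\ell$.

### 4.1. Comparison path

The path $\eta$ will be corrected so that the first-order drift of the error vanishes, in the manner of the perturbed test function method [19]. With $p(\tau)=(1-\tau)/(1-t)$, define the deterministic vectors

$$
q_i(t)=\frac12\int_t^1p\,(u_ig_i'-u_i'g_i)\,d\tau,\qquad\psi_i=\Lambda^{-1/2}\big(q_i-\tfrac12u_ig_i\big).
$$

Integration by parts, using $u_i-u_i(t)$ as the primitive of $u_i'$, gives

$$
q_i(t)=\frac12\int_t^1\Big(p\,\big(2u_i-u_i(t)\big)g_i'+p'\,\big(u_i-u_i(t)\big)g_i\Big)d\tau .
$$

For $\tau\ge t$ we have $0\prec\Lambda(\tau)^{-1/2}\preceq\Lambda(t)^{-1/2}\preceq I$. Hence both $2u_i(\tau)-u_i(t)$ and $u_i(\tau)-u_i(t)$ have length at most $\sqrt\delta$. Minkowski's inequality and (12) yield

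$$
\|q(t)\|_2\le\frac{\sqrt\delta}2\int_t^1-(p\sqrt h)'\,d\tau=\frac12\sqrt{\delta h(t)}.\tag{13}
$$

The definition of $q_i$, together with $|u_i'|\le s\sqrt\delta/2$ and $h\le s$, also gives $\|q\|_2\le\frac14\sqrt{\delta s^3}$. Therefore

$$
\int_0^1\|q\|_2^2\,dt\le\frac\delta4\min\{\ell,s^3\}.\tag{14}
$$

Differentiation shows that $((1-t)\Lambda^{1/2}\psi_i)'=-(1-t)u_ig_i'+\frac12u_ig_i$. In terms of $\varphi_i=\psi_i'-\psi_i/(1-t)$, this reads

$$
\Lambda\varphi_i+\tfrac12G\psi_i+a_i\Big(g_i'-\frac{g_i}{2(1-t)}\Big)=0.\tag{15}
$$

Put $\zeta_i=\varphi_i-\psi_i/(2(1-t))$. Both $\|G\Lambda^{-1}\|$ and $h$ are at most $1/t$, so (12), (13) and (15) give

$$
\|\Lambda^{1/2}\psi\|_2\le\sqrt{\delta h},\qquad\|\Lambda^{1/2}\zeta\|_2\le\sqrt{\delta h}\Big(\frac1t+\frac1{1-t}\Big)=\frac{\sqrt{\delta h}}\sigma .\tag{16}
$$

The comparison path is $y=\eta+\sum_i\chi_i\psi_i$. The correction vanishes at both endpoints. Thus $v=\Phi^{-1}y$ satisfies $v(0)=x$ and $v(1)=U^{-1}x$, and

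$$
|v(1)-v(0)|=|Ux-x|.
$$

Between jumps, (7) gives $v'=\Phi^\top\Gamma y'$, where $y'=\eta'+\sum_i\chi_i\psi_i'-\sum_i\psi_i$. By (6), the jump of $v$ at $t_i$ is $\Phi^\top J_i$, where

$$
J_i=\Gamma\psi_i+\kappa_ia_ia_i^\top(y+\psi_i).
$$

Here $\kappa_i$ is computed from $a_i$ and the current $\Gamma$, and all processes are evaluated just before the jump. Consequently

$$
v(1)-v(0)=\sum_i\int_0^1\Phi^\top J_i\,dM_i+\int_0^1\Phi^\top D\,dt,\qquad D=\Gamma y'+\sum_i\rho_iJ_i .\tag{17}
$$

In estimating the two parts we use $d_i=\frac12-\kappa_i$ and $y_i=\sum_{j\ne i}\chi_j\psi_j$. On the event $t_i>t$ we have $y=\eta+y_i-t\psi_i$. Independence, (12) and (16) give

$$
\sum_i\mathbb E(a_i^\top y_i)^2\le\sigma\|G^{1/2}\psi\|_2^2\le\omega^2\delta h .\tag{18}
$$

### 4.2. Martingale part

Let $\mathbb E_i$ denote expectation conditional on $t_i>t$. By the martingale isometry and (7), the first term in (17) has second moment

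$$
\int_0^1\sum_i\mathbb E_i[J_i^\top\Gamma^{-1}J_i]\,dt .
$$

On the event $t_i>t$, the definition of $\psi_i$ gives

$$
J_i=\Gamma\Lambda^{-1/2}q_i-\tfrac12g_i\Delta\Lambda^{-1}a_i+\big(\kappa_i(1-t)a_i^\top\psi_i-d_ig_i+\kappa_ia_i^\top y_i\big)a_i .
$$

We estimate the three terms in the norm $(\sum_i\mathbb E_i[f_i^\top\Gamma^{-1}f_i])^{1/2}$. The first contributes at most $\|q\|_2$, because $\mathbb E_i\Gamma=\Lambda-ta_ia_i^\top\preceq\Lambda$. For the other two we use $\Gamma^{-1}\preceq I$. Since

$$
\mathbb E_i|\Delta\Lambda^{-1}a_i|^2\le t^2\delta^3+\sigma\delta\,|G^{1/2}\Lambda^{-1}a_i|^2\le2\omega^2\delta^2,
$$

the second contributes at most $\omega\delta\sqrt{h/2}$. By (8), (16) and (18), the third contributes at most $(\frac12+\frac18+\frac12)\omega\delta\sqrt h$. After integration, (14) bounds the root mean square of the martingale part by

$$
\tfrac12\sqrt{\delta\min\{\ell,s^3\}}+2\omega\delta\sqrt\ell .\tag{19}
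$$

### 4.3. Drift part

Substituting (11) in (17) gives

$$
D=\Gamma\eta'+\Gamma\sum_i\chi_i\varphi_i+\frac12\Big(G-\frac\Delta{1-t}\Big)y+\sum_i\rho_i(\kappa_ia_i^\top\psi_i-d_ia_i^\top y)a_i .
$$

Expand the first three terms in the $\chi_i$. The constant part is $\Lambda\eta'+\frac12G\eta=0$. The linear part vanishes by (15), and the quadratic part is $\Delta\sum_j\chi_j\zeta_j$. Thus $D=D_1+D_2+D_3+D_4$, where

$$
\begin{aligned}
D_1&=\sum_{i\ne j}\chi_i\chi_j(a_i^\top\zeta_j)a_i,&
D_2&=\sum_i\chi_i^2(a_i^\top\zeta_i)a_i,\\
D_3&=\sum_i\rho_i\big((\kappa_i+td_i)a_i^\top\psi_i-d_ig_i\big)a_i,&
D_4&=-\sum_i\rho_id_i(a_i^\top y_i)a_i .
\end{aligned}
$$

Fix $t\in(0,1)$ and write $\|f\|_*=(\mathbb E f^\top\Gamma^{-1}f)^{1/2}$. By (7), this is the root mean square of $\Phi^\top f$. Each $\|D_j\|_*$ will be bounded by a multiple of

$$
\Theta=\omega\delta\sqrt{h/\sigma}.
$$

In high dimension $\Gamma$ need not be spectrally close to $\Lambda$. The following estimate takes the place of such an approximation.

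**Lemma 1.** *For deterministic $b_i\ge0$, with suprema over $z^\top\Gamma z\le1$,*

$$
\mathbb E\sup_z\Big(\sum_iN_ib_i|a_i^\top z|\Big)^2\le\omega^2t\|b\|_2^2,\qquad
\mathbb E\sup_z\Big(\sum_i\rho_ib_i|a_i^\top z|\Big)^2\le\frac{25\omega^2}\sigma\|b\|_2^2 .
$$

*Proof.* The constraint implies $|z|\le1$ and $\sum_iN_i(a_i^\top z)^2\le\omega^2$. The first bound follows by the Cauchy–Schwarz inequality.

For the second, let $\epsilon_i$ be independent random signs. Two standard facts are needed [20, Lemma 6.3 and Theorem 4.12]. Symmetrization gives

$$
\mathbb E\sup_z\Big|\sum_i\chi_if_i(z)\Big|^2\le4\,\mathbb E\sup_z\Big|\sum_i\epsilon_i\chi_if_i(z)\Big|^2
$$

for bounded deterministic functions $f_i$. For 1-Lipschitz functions $\phi_i$ vanishing at zero, and $r$ ranging over a bounded subset of $\mathbb R^m$, contraction gives

$$
\mathbb E\sup_r\Big|\sum_i\epsilon_i\phi_i(r_i)\Big|^2\le4\,\mathbb E\sup_r\Big|\sum_i\epsilon_ir_i\Big|^2 .
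$$

Apply the latter conditionally on the $\chi_i$, with $r_i=\chi_ib_ia_i^\top z$ and $\phi_i(r)=\operatorname{sign}(\chi_i)|r|$. Together they give

$$
\mathbb E\sup_{|z|\le1}\Big|\sum_i\chi_ib_i|a_i^\top z|\Big|^2\le16\,\mathbb E\Big|\sum_i\epsilon_i\chi_ib_ia_i\Big|^2\le16\sigma\delta\|b\|_2^2 .
$$

By the last expression in (11), the required root mean square is at most $(\omega/\sqrt t+4\sqrt{\delta/\sigma})\|b\|_2\le5\omega\|b\|_2/\sqrt\sigma$. ∎

Since $(f^\top\Gamma^{-1}f)^{1/2}=\sup_{z^\top\Gamma z\le1}f^\top z$, the lemma bounds $\|\sum_iN_if_ia_i\|_*$ and $\|\sum_i\rho_if_ia_i\|_*$ for arbitrary random scalars satisfying $|f_i|\le b_i$.

#### 4.3.1. The $D_1$ term

The products $\chi_i\chi_j$, $i<j$, are orthogonal and have variance $\sigma^2$. Using $\Gamma^{-1}\preceq I$, (12) and (16), we obtain

$$
\|D_1\|_*^2\le2\sigma^2\delta\sum_{i,j}(a_i^\top\zeta_j)^2=2\sigma^2\delta\|G^{1/2}\zeta\|_2^2\le2\Theta^2 .
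$$

#### 4.3.2. The $D_2$ term

We have $\chi_i^2=(1-t)^2N_i+t\sigma\rho_i$. The numbers $b_i=|a_i^\top\zeta_i|$ satisfy $\|b\|_2\le\delta\sqrt h/\sigma$. The two parts of Lemma 1 give $\|D_2\|_*\le\Theta+5\Theta$.

#### 4.3.3. The $D_3$ term

Since $0\le\kappa_i+td_i\le\frac12$, we can take $b_i=\frac12|a_i^\top\psi_i|+\frac\delta8|g_i|$. Then $\|b\|_2\le\frac58\delta\sqrt h$, and Lemma 1 gives $\|D_3\|_*\le4\Theta$.

#### 4.3.4. The $D_4$ term

Here the weights are random, so they are first decoupled by the usual random subset argument. Choose $\mathcal S\subset\{1,\dots,m\}$ by independent fair coins, and put $\tilde y=\sum_{j\notin\mathcal S}\chi_j\psi_j$. Then $y_i=4\,\mathbb E_{\mathcal S}[1_{\{i\in\mathcal S\}}\tilde y]$. By (8) and Jensen's inequality,

$$
(D_4^\top\Gamma^{-1}D_4)^{1/2}\le\frac\delta2\,\mathbb E_{\mathcal S}\sup_{z^\top\Gamma z\le1}\sum_{i\in\mathcal S}\rho_i|a_i^\top\tilde y|\,|a_i^\top z| .
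$$

Removing the measurements outside $\mathcal S$ from $\Gamma$ can only increase the supremum. Conditional on $\mathcal S$ and on the times outside it, the weights $|a_i^\top\tilde y|$ are deterministic, so Lemma 1 applies to the subfamily $\mathcal S$. As in (18), $\mathbb E|G^{1/2}\tilde y|^2\le\omega^2\delta h\le h$. Hence $\|D_4\|_*\le\frac52\Theta$.

### 4.4. Bound for the complete update

The four estimates add up to $\|D\|_*\le14\Theta$. Substituting $t=\sin^2\theta$ and using $\sin\theta\ge2\theta/\pi$ gives

$$
\int_0^1\sqrt{h/\sigma}\,dt\le\pi\operatorname{arsinh}\sqrt\mu
=\pi\Big(\frac\ell2+\log\Big(1+\sqrt{\tfrac\mu{1+\mu}}\Big)\Big)\le\pi\Big(\frac\ell2+\sqrt\ell\Big).
$$

The drift in (17) therefore has root mean square at most $\omega\delta(22\ell+44\sqrt\ell)$. Adding (19) proves Theorem 1. ∎

For the upper bounds in Theorem 2, take $\mu=s$ and note that (4) is increasing in both parameters. If $s\le1$, its last term is at most $92\delta s\le92\sqrt{\delta s^3}$. If $s>1$, $\delta\le1$ and $\delta\ell\le1$, that term is at most $92\sqrt{\delta\ell}$. In the remaining cases $|Ux-x|\le2$ suffices. When $s\to\infty$ and $\delta\log s\to0$, the right side of (4) is $(\frac12+o(1))\sqrt{\delta\log s}$.

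### 4.5. Lower bound for every order

Consider $m$ identical sensors that observe a common quantity, each with its own unknown bias. In $\mathbb R^{m+1}$ the model is

$$
a_i=\sqrt\alpha\,e_0+\sqrt\beta\,e_i,\qquad0<\beta<\delta,\qquad\alpha=\frac{s-\beta}m .
$$

Its Gram matrix is $\beta I+\alpha\mathbf 1\mathbf 1^\top$. Thus $\|G\|=s$, and $|a_i|^2\le\delta$ for large $m$. Take the unit vector $x=\sum_ia_i/\sqrt{ms}$. Permuting $e_1,\dots,e_m$ preserves both the model and $x$, so $|Ux-x|$ is the same for every order.

The zero-sum vectors in $\operatorname{span}(e_1,\dots,e_m)$ are orthogonal to $x$, and $G$ acts on them as $\beta I$. Projecting (9) onto this subspace gives

$$
|Ux-x|^2\ge\frac\beta{1+\beta}\sum_j(w_j-\bar w)^2,\qquad\bar w=\frac1m\sum_jw_j .\tag{20}
$$

After $j$ measurements, the common coordinate has variance $V_j=(1+j\alpha/(1+\beta))^{-1}$. Before step $j$, the $j$th bias is unchanged and uncorrelated with the other coordinates. Hence $L_j^2=1+\beta+\alpha V_{j-1}$. All bias coordinates of $x$ are equal, so by (3) the numbers $Z_j=a_j^\top\xi_{j-1}$ satisfy

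$$
Z_1=\sqrt{s/m},\qquad Z_{j+1}=\Big(1-\frac{\alpha V_{j-1}}{L_j(1+L_j)}\Big)Z_j .
$$

Introduce

$$
L_*=\sqrt{1+\beta},\quad\nu=\frac{s-\beta}{1+\beta},\quad\gamma=\frac\beta{(1+L_*)^2},\quad f(t)=(1+\nu t)^{-(1+\gamma)/2},
$$

and note that $(1+\gamma)/2=L_*/(1+L_*)$. As $m\to\infty$, we have $L_j\to L_*$ uniformly, and $\log(Z_j/Z_1)$ is a Riemann sum up to a vanishing error. It follows that, uniformly in $j$,

$$
\sqrt m\,w_j=\frac{\sqrt s}{1+L_*}f(j/m)+o(1).
$$

Let $\operatorname{Var}f$ be the variance under the uniform law on $[0,1]$. From (20) and $s/(1+\beta)\ge\nu$, and by direct integration,

$$
\mathcal R(\delta,s)\ge\gamma\nu\operatorname{Var}f,\qquad\gamma\nu\int_0^1f^2=1-(1+\nu)^{-\gamma}.\tag{21}
$$

Since $\int_0^1f\le2/\sqrt\nu$, this gives $\mathcal R\ge1-(1+\nu)^{-\gamma}-4\gamma$. Let $\beta\uparrow\delta$. When $s\to\infty$ and $\delta\log s\to0$, the bound is $(\frac14-o(1))\delta\log s$.

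For the uniform lower bound, observe that for $t\le\frac14$ and $\tau\ge\frac12$,

$$
1-\frac{f(\tau)}{f(t)}\ge1-\Big(\frac{1+\nu/4}{1+\nu/2}\Big)^{1/2}\ge\frac\nu{4(2+\nu)} .
$$

We have $\operatorname{Var}f=\iint_{t<\tau}(f(t)-f(\tau))^2$, and $\int_0^{1/4}f^2\ge\frac14\int_0^1f^2$ because $f$ decreases. Thus (21) yields

$$
\mathcal R(\delta,s)\ge\frac1{128}\Big(\frac\nu{2+\nu}\Big)^2\big(1-(1+\nu)^{-\gamma}\big).
$$

Choose $\beta=\frac12\min\{\delta,1\}$, so that $\nu\ge s/3$ and $\gamma\ge\beta/5$. The bound is at least $c\delta s^3$ for $s\le1$, and at least $c\min\{1,\delta\log(1+s)\}$ for $s>1$. This completes the proof of Theorem 2. ∎

## 5. Solution for the fixed order case

Two results from the solution of the Kadison–Singer problem will be used.

* **Paving** [14]. For each $\varepsilon>0$ there is an integer $r$ with the following property. The indices of any symmetric matrix $N$ with zero diagonal can be partitioned into at most $r$ sets whose principal submatrices have norm at most $\varepsilon\|N\|$.
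* **Signing** [21, Corollary 1.6]. For any finite family of vectors $v_i$ there are signs $\epsilon_i$ such that $\|\sum_i\epsilon_iv_iv_i^\top\|\le4\|\sum_i|v_i|^2v_iv_i^\top\|^{1/2}$.

Fix $\delta$. Let $F(s)$ be the supremum of $\min_{\text{orders}}\|U-I\|$ over models with $|a_i|^2\le\delta$ and $\|G\|\le s$. The order will be built by repeatedly halving the measurement set, with paving used inside the last groups.

### 5.1. Ordering within a group

For an arbitrary order, the perturbation bound for the Cholesky factor contains the logarithm of the matrix size [22]. The next lemma removes it by adapting the induction of [13, Theorem 3] to Schur complements.

**Lemma 2.** *There are absolute constants $C_0,\varepsilon_0>0$ such that every symmetric $K$ with $\|K-I\|\le\varepsilon\le\varepsilon_0$ has a simultaneous row and column permutation whose Cholesky factor satisfies $\|\mathbf L-I\|\le C_0\varepsilon$.*

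*Proof.* Take $r$ from the paving theorem for the ratio $1/12$. Set $C_0=4(1+4r)$ and $\varepsilon_0=\min\{1/48,1/(2C_0)\}$. We use induction on the size.

Let $K_0$ be the diagonal part of $K$, and write $K_0^{-1/2}KK_0^{-1/2}=I+N$. Then $N$ has zero diagonal and $\|N\|\le3\varepsilon$. The case $N=0$, which includes size one, is immediate. Otherwise paving gives at most $r$ strictly smaller blocks, on each of which $N$ has norm at most $\varepsilon/4$. Place the blocks consecutively and factor

$$
I+N=(I+B)\operatorname{diag}(K_1,K_2,\dots)(I+B)^\top,
$$

with $B$ strictly block lower triangular.

Every Schur complement of $I+N$ has spectrum in $[1-3\varepsilon,1+3\varepsilon]$, since its inverse is a principal submatrix of $(I+N)^{-1}$. Each block column of $B$ therefore has norm at most $3\varepsilon/(1-3\varepsilon)$, and $\|B\|\le4r\varepsilon$. The Schur complement formula also gives

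$$
\|K_j-I\|\le\frac\varepsilon4+\frac{9\varepsilon^2}{1-3\varepsilon}\le\frac\varepsilon2\qquad(j\ge1).
$$

Order each $K_j$ by the induction hypothesis, and let $\mathbf L_j$ be its Cholesky factor. After the corresponding permutations, $\mathbf L=K_0^{1/2}(I+B)\operatorname{diag}(\mathbf L_j)$. Since $C_0\varepsilon\le\frac12$,

$$
\|\mathbf L-I\|\le(1+\varepsilon)(1+4r\varepsilon)(1+C_0\varepsilon/2)-1\le e^{3C_0\varepsilon/4}-1\le C_0\varepsilon .\qquad∎
$$

For $s\le\varepsilon_0$, apply the lemma to $I+\tilde H\tilde H^\top$. In the resulting order, $\|(I+\mathbf L)^{-1}-I/2\|\le Cs$. Both the right side of (10) and $(I+G)^{1/2}$ are then within $Cs^2$ of $I+G/2$. Together with $F\le2$, this gives

$$
F(s)\le Cs^2\qquad(s>0).\tag{22}
$$

### 5.2. Joining two groups

Split the measurements into a first and a second group. Let $\Gamma$ be the inverse covariance after the first group. In the rest of Section 5 we write

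$$
\Lambda=I+G,\qquad\bar\Lambda=I+G/2,\qquad\Delta=\Gamma-\bar\Lambda .
$$

If the first group consists of the indices with sign $+1$, then $\Delta=\frac12\sum_i\epsilon_ia_ia_i^\top$.

Let $U_1$ be the orthogonal matrix of the first group. Let $U_2$ be that of the second group after whitening again, that is, for the vectors $\Gamma^{-1/2}a_i$. Put $X=\Lambda^{1/2}\Gamma^{-1/2}$, with polar decomposition $X=WQ$. Here $Q^2=\Gamma^{-1/2}\Lambda\Gamma^{-1/2}\succeq I$. The two groups have transition matrices $\Gamma^{-1/2}U_1$ and $\Gamma^{-1/2}Q^{-1}U_2\Gamma^{1/2}$, so

$$
U=WU_2U_1,\qquad\|U-I\|\le\|W-I\|+\|U_1-I\|+\|U_2-I\|.\tag{23}
$$

For any symmetric positive definite $Y$,

$$
(W-I)Q+Y(W-I)=(X-Y)-(X-Y)^\top W .
$$

If $E$ denotes the right side, then $W-I=\int_0^\infty e^{-\tau Y}Ee^{-\tau Q}d\tau$. Hence

$$
\|W-I\|\le2\|X-Y\|.\tag{24}
$$

We will also use the resolvent representation, valid for $0<p<1$,

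$$
\Gamma^{-p}-\bar\Lambda^{-p}=-\frac{\sin\pi p}\pi\int_0^\infty(\Gamma+\tau I)^{-1}\Delta(\bar\Lambda+\tau I)^{-1}\tau^{-p}d\tau .\tag{25}
$$

Since $\Gamma,\bar\Lambda\succeq I$, this matrix has norm at most $p\|\Delta\|$.

### 5.3. Bounded signal-to-noise ratio

Signing the vectors $a_i$ gives $\|\Delta\|\le2\sqrt{\delta s}$. Choose $Y=\Gamma^{-1/4}\Lambda^{1/2}\Gamma^{-1/4}$. Since $\Lambda$ and $\bar\Lambda$ commute,

$$
X-Y=\big[\Lambda^{1/2}-I,\ \Gamma^{-1/4}-\bar\Lambda^{-1/4}\big]\Gamma^{-1/4},
$$

where the bracket is the commutator. Its norm is at most $s\|\Delta\|/4$. Whitening by $\Gamma^{-1/2}$ increases neither parameter of the second group, so (23) and (24) give

$$
F(s)\le2F\big(s/2+2\sqrt{\delta s}\big)+\sqrt{\delta s^3}.
$$

Iterate with $s_0=s$ and $s_{j+1}=\frac12s_j(1+4\sqrt{\delta/s_j})$, stopping at the first $k$ with $s_k<100\delta$. Before stopping, $s_{j+1}\le0.7s_j$. Thus $\sum_{j<k}\sqrt{\delta/s_j}\le C$, and $2^js_j\le Cs$ for $j\le k$. Also $s_k\le\min\{s,100\delta\}\le10\sqrt{\delta s}$. By (22),

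$$
F(s)\le\sum_{j<k}2^js_j\sqrt{\delta s_j}+C2^ks_k^2\le C\sqrt{\delta s^3}.\tag{26}
$$

This proves Theorem 3 for $s\le2$.

### 5.4. Large signal-to-noise ratio

Let $s\ge2$. We may assume $\delta\le1/900$, since otherwise $F\le2$ suffices. Sign the vectors $\bar\Lambda^{-1/2}a_i$, whose outer products sum to at most $2I$. Then $Z=\bar\Lambda^{-1/2}\Delta\bar\Lambda^{-1/2}$ satisfies $\|Z\|\le3\sqrt\delta\le0.1$, so

$$
0.9\bar\Lambda\preceq\Gamma\preceq1.1\bar\Lambda .
$$

The first group has signal-to-noise ratio at most $0.55s+0.1\le0.6s$. The whitened second group has ratio at most $2$, because $\Lambda\preceq3\Gamma$.

Choose $Y=\Lambda^{1/2}\bar\Lambda^{-1/2}$, which is symmetric positive definite with norm at most $\sqrt2$. By (25),

$$
X-Y=-\frac1\pi Y\int_0^\infty T_1(\tau)\,Z\,T_2(\tau)\,\frac{d\tau}{\sqrt\tau},
$$

where $T_1=\bar\Lambda^{1/2}(\Gamma+\tau I)^{-1}\bar\Lambda^{1/2}$ and $T_2=\bar\Lambda^{1/2}(\bar\Lambda+\tau I)^{-1}$. These matrices satisfy

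$$
\|T_1\|\le2\min\{1,s/\tau\},\qquad\|T_2\|\le1,\qquad\int_0^\infty T_2^2\,d\tau=I .
$$

The integral over $(0,1)$ has norm at most $4\|Z\|$. Applied to a unit vector, the integral over $(1,\infty)$ is bounded through the Cauchy–Schwarz inequality by

$$
\|Z\|\Big(\int_1^\infty\|T_1\|^2\frac{d\tau}\tau\Big)^{1/2}\le2\|Z\|\sqrt{\log s+\tfrac12}.
$$

Equations (23) and (24) now give

$$
F(s)\le F(0.6s)+F(2)+C\sqrt{\delta\log s}.
$$

After at most $C\log s$ iterations the argument is below 2. With (26) we obtain $F(s)\le C\sqrt\delta\log^{3/2}s$, which completes the proof of Theorem 3. ∎

## 6. Application

The shuffled update uses the scalar solution of [1] without modification. The only added operation is one random permutation, shared by all particles.

**Algorithm 1: Shuffled sequential EDH update**

1. Start from the predicted particles, mean and covariance.
2. Draw a uniformly random permutation of the measurement components.
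3. For each component in turn, move the particles by the scalar EDH solution, then apply the scalar Kalman update to the mean and covariance.

Theorem 1 places no assumption on the shape of the ensemble. For any particles $x^1,\dots,x^{N_p}$ fixed before the shuffle,

$$
\mathbb E\sum_p|Ux^p-x^p|^2\le C\min\{1,\delta\log(1+s^3)\}\sum_p|x^p|^2 .
$$

For a particle drawn from the Gaussian prior, the error can also be expressed through information. If $\delta\le1$, then (4) and $\|U-I\|\le2$ bound the mean squared error of a unit eigenvector with eigenvalue $\mu$ by $C\delta\log(1+\mu)$. Summing over an eigenbasis gives, for $x\sim\mathcal N(0,I)$ independent of the order,

$$
\mathbb E|Ux-x|^2\le C\delta\log\det(I+G).
$$

The log-determinant is twice the mutual information between the state and the measurement.

Weak components alone do not ensure a small error. Replace each $a_i$ in Section 4.5 by $k$ copies of $a_i/\sqrt k$, and process the copies consecutively. Their steps compose to the original step: they fix the same hyperplane and scale the same direction by factors whose product is $1/L$. Thus $U$ and $s$ are unchanged, while $\delta$ is divided by $k$. For every $s\ge1$ and arbitrarily small $\delta$, processing the data sensor by sensor can therefore leave an error bounded below by an absolute constant.

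A direct sum of sufficiently many copies of this example also shows why Theorem 3 needs a selected order. With probability close to one, a shuffle puts some copy in the unfavorable order, and then $\|U-I\|\ge c$. Table 1 summarizes the comparison.

**Table 1.** Worst case over models of the squared discrepancy for unit deviations, when $s\ge2$ and $\delta\le s$.

| Order | Criterion | Squared discrepancy |
|---|---|---|
| Unfavorable | One particle | At least $c$, for every $\delta$ |
| Uniformly random | Mean square for each particle | Of order $\min\{1,\delta\log s\}$ |
| Any rule | Mean square for each particle | At least $c\min\{1,\delta\log s\}$ |
| Best fixed order | All particles at once | At most $C\delta\log^3s$ |

Strong components can be handled by subdividing the homotopy interval, as in the $N$-step scheme of [1]. Choose $1+\lambda_js=(1+s)^{j/N}$. In sweep $j$, apply Algorithm 1 with noise variances $r_i/(\lambda_j-\lambda_{j-1})$. Relative to the covariance at the start of a sweep, both parameters are at most $(1+s)^{1/N}-1$. For $N\ge2\log(1+s)$, this is at most $2\log(1+s)/N\le1$.

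By (5), each sweep then has root mean square error at most $C\log^2(1+s)/N^2$. The matrices $\Lambda(\lambda_j)$ commute, so the orthogonal matrices of the sweeps satisfy $U=U_N\cdots U_1$, and $|Ux-x|\le\sum_j|U_jx-x|$. Consequently, for every $\delta$ and every unit $x$,

$$
\big(\mathbb E|Ux-x|^2\big)^{1/2}\le\frac{C\log^2(1+s)}N .
$$

For $1\le N<2\log(1+s)$, the same bound follows from $\|U-I\|\le2$.

## 7. Conclusion

For linear measurements with independent Gaussian noises, one pass of scalar exact flows can approximate the vector flow in mean square, uniformly over models, precisely when $\delta\log(1+s^3)$ is small. Shuffling is then optimal up to a constant in the minimax sense. Identical sensors with individual biases show that knowledge of the model cannot improve the worst-case rate.

Some questions remain open. The bound of Theorem 3 is optimal up to a constant for bounded $s$, but for large $s$ it can exceed the lower bound by a factor of order $\log^2s$. Its proof establishes existence and does not supply an efficient algorithm. The lower bound uses large state dimensions, and better orders may be available in a fixed small dimension. The constant 46 in (4) has not been optimized.

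The results apply to a nonlinear measurement once its linearization is fixed for the whole update. Relinearizing between components adds a second source of order dependence, which is not covered here.
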